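# A symmetric kernel with the best rate exponent almost everywhere, for every density on the line

Claude

*Autonomous unpublished manuscript*

Symmetric kernel estimates of a density on the line are compared point by point, with no assumption on the density. An explicit average of Fourier integral kernels is shown to have, almost everywhere, a bias exponent at least as large as that of any other bounded, square integrable symmetric kernel. Among kernels with finite moments, those with this property are characterized. Every compactly supported kernel lacks it, and so does the Fourier integral kernel. With a scale chosen from the data, the averaged kernel attains, at almost every point of positive density, the best mean square error exponent available to symmetric kernels of bounded variation with steadily increasing scales.

**1. Introduction.** Davis (1975) asked how much the choice of kernel matters, and compared kernels by the rates of decrease of the bias and of the mean square error at a point. Kernels of finite order saturate. The Fourier integral kernel does not, but one distant singularity of the density spoils it, so that neither kind is always the better. It will be shown here that a single kernel $K^*$ is as good as both kinds and as every other symmetric kernel, in the following sense. Let $f$ be any density and $K$ any bounded, square integrable symmetric kernel. At almost every point where $K$ has bias $O(\lambda^{-\beta})$ in the scale $\lambda$, the kernel $K^*$ has bias $O(\lambda^{-\beta+\varepsilon})$ for all $\varepsilon>0$.

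Infinite order is not enough for this; the Mellin transform of the kernel must also decrease exponentially. In particular, there is a continuous density for which, almost everywhere, the normal kernel has the usual bias $O(\lambda^{-2})$ while the bias of the Epanechnikov kernel is not $O(\lambda^{-\beta})$ for any $\beta>0$. All results concern kernels of fixed shape in one dimension, and rates are compared by their exponents, so that logarithmic factors are not distinguished.

**2. Kernel estimates and their Mellin transforms.** A *kernel* will be a bounded, even, real function $K\in L^2$ with $\lim_{R\to\infty}\int_{-R}^RK=1$. Put $K_\lambda(u)=\lambda K(\lambda u)$. For independent observations $X_1,\dots,X_n$ with density $f$, the estimate and its bias are

$$f_n(x;K,\lambda)=\frac1n\sum_1^nK_\lambda(x-X_i),\qquad b_K(\lambda,x)=(K_\lambda*f)(x)-f(x).$$

The *bias exponent* $\alpha_K(x)$ is the supremum of the $\beta>0$ for which $b_K(\lambda,x)=O(\lambda^{-\beta})$ as $\lambda\to\infty$. The *mean exponent* $\bar\alpha_K(x)$ is the supremum of the $\beta>0$ for which $\int_1^\infty|b_K(\lambda,x)|\lambda^{\beta-1}d\lambda<\infty$. An empty supremum is $0$. Clearly $\alpha_K\le\bar\alpha_K$.

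Write $s=\sigma+i\tau$. The Mellin transform

$$M_K(s)=\int_0^\infty K(u)u^s\,du$$

is holomorphic and not identically zero in $-1<\sigma<-\frac12$. If $\int|u|^a|K(u)|\,du<\infty$, where $a>0$, it is holomorphic in $-1<\sigma<a$ and bounded on closed substrips. Some examples follow, with $S(s)=\pi^{-1}\Gamma(s)\sin(\pi s/2)$.

| Kernel | $K(u)$ | $M_K(s)$ |
|---|---|---|
| Epanechnikov | $\frac34(1-u^2)_+$ | $3/(2(s+1)(s+3))$ |
| normal | $\pi^{-1/2}e^{-u^2}$ | $\Gamma((s+1)/2)/(2\sqrt\pi)$ |
| Cauchy | $\pi^{-1}(1+u^2)^{-1}$ | $1/(2\cos(\pi s/2))$ |
| logistic | $e^{u}(1+e^{u})^{-2}$ | $\Gamma(s+1)(1-2^{1-s})\zeta(s)$ |
| Fourier integral | $\sin u/(\pi u)$ | $S(s)$ |
| trapezoidal flat-top | $(\cos u-\cos2u)/(\pi u^2)$ | $S(s)(2^{1-s}-1)/(1-s)$ |

Let $x$ be a Lebesgue point of $f$. The potential

$$Z_x(s)=\int f(y)\,|x-y|^{-1-s}\,dy$$

is holomorphic in $-1<\sigma<0$. Define $\alpha(x)\in[0,\infty]$ to be the supremum of the $a\ge0$ such that $Z_x$ continues meromorphically to $-1<\sigma<a$. This number, which involves no kernel, will turn out to be the best bias exponent almost everywhere.

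By Fubini's theorem, for $-1<\sigma<-\frac12$,

$$\begin{aligned}M_K(s)Z_x(s)&=\int_0^\infty(K_\lambda*f)(x)\lambda^{s-1}d\lambda\\&=-\frac{f(x)}s+\int_0^1(K_\lambda*f)(x)\lambda^{s-1}d\lambda+\int_1^\infty b_K(\lambda,x)\lambda^{s-1}d\lambda .\end{aligned}\tag{2.1}$$

Since $|K_\lambda*f|\le\lambda\sup|K|$, this gives:

**Lemma 2.1.** *If $x$ is a Lebesgue point and $0<\beta<\bar\alpha_K(x)$, then $M_KZ_x$ continues meromorphically to $-1<\sigma<\beta$ and is bounded on $\{0\le\sigma<\beta,\ |\tau|\ge1\}$.*

It is useful to separate the low and high frequencies of $Z_x$. Let $\hat f(t)=\int f(y)e^{-ity}dy$, so that $|\hat f|\le1$, and put

$$G_x(s)=\frac1{2\pi}\int_{|t|\le1}|t|^s\hat f(t)e^{itx}dt\quad(\sigma>-1),\qquad H_x(s)=\frac1{2\pi}\int_{|t|>1}|t|^s\hat f(t)e^{itx}dt\quad(\sigma<-1).$$

Split the Poisson integral $(2\pi)^{-1}\int e^{-y|t|}\hat f(t)e^{itx}dt$ in the same way into $u_0(y)+u_1(y)$. At a Lebesgue point both parts are bounded as $y\to0$, and $u_1$ decreases exponentially as $y\to\infty$. Thus the formula $\Gamma(-s)H_x(s)=\int_0^\infty u_1(y)y^{-s-1}dy$ continues $H_x$ holomorphically to $\sigma<0$. The same formula relates $G_x$ to $u_0$ in $-1<\sigma<0$. Adding the two, and using (2.1) for the Cauchy kernel,

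$$Z_x(s)=\kappa(s)\{G_x(s)+H_x(s)\},\qquad\kappa(s)=2\Gamma(-s)\cos(\pi s/2).\tag{2.2}$$

The function $\kappa$ has no zeros in $-1<\sigma<0$. Its only poles are simple ones at $0,2,4,\dots$, and it grows at most polynomially in vertical strips.

**3. A limit to the rate of decrease of the bias.** Earlier comparisons of kernels use a norm or assume smoothness. Shapiro (1969) compares biases in norm by dividing Fourier transforms. Devroye (1992) shows that superkernels cannot be improved on in $L^1$ for a class of analytic densities, and Politis and Romano (1999) obtain rates for flat-top kernels under global smoothness. For mean integrated square error, see Dalelane (2005) and Glad, Hjort and Ushakov (2026). The pointwise oracle inequality of Goldenshluger and Lepski (2014) needs no condition on the density, but it compares the bandwidths of one kernel.

At a single point, passing from one kernel to another is a Tauberian remainder problem (Korevaar (2004)). By (2.1) it amounts to dividing by $M_K$, so it requires that $M_K$ have no zeros and not be too small. The logistic and trapezoidal kernels already have complex zeros. The next theorem shows that neither condition is needed if a null set of points is discarded. Its closest predecessors are the theorems by which a symmetric or generalized Riemann derivative on a set yields ordinary differentiability almost everywhere on that set (Stein and Zygmund (1964), Ash (1967)).

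**Theorem 3.1.** *Let $M$ be holomorphic and not identically zero in $-1<\sigma<-\frac12$, and let $a_0>0$. Let $E$ be a set of Lebesgue points such that $MZ_x$ continues meromorphically to $-1<\sigma<a_0$ for each $x\in E$. Then, for almost every $x\in E$, the function $H_x$ continues holomorphically to $\sigma<a_0$, and*

$$H_x(\sigma+i\tau)=O(e^{\varepsilon|\tau|})\quad\text{for every }\varepsilon>0,\text{ locally uniformly in }\sigma<a_0.\tag{3.1}$$

The poles in the hypothesis may depend on $x$, and no growth condition is imposed. Three classical facts will be used; see Ransford (1995) for the first, DeVore and Lorentz (1993) for the second, and Borwein and Erdélyi (1995) for the third.

(A) *Two-constants theorem.* Let $v$ be subharmonic in a Jordan domain, upper semicontinuous on its closure, and at most $C$. If $v\le C-D$, where $D\ge0$, on a boundary set of harmonic measure $\omega$ at $z$, then $v(z)\le C-\omega D$.

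(B) *Chebyshev duality.* On a bounded subset of the line, the uniform distance of a bounded real function $g$ from the polynomials of degree less than $m$ is $\sup|\sum_0^mc_ig(x_i)|$. The supremum is over points $x_i$ of the set and weights with $\sum|c_i|\le1$ which annihilate those polynomials.

(C) *Remez and Markov inequalities.* If $P$ has degree less than $m$, and $|P|\le\delta$ on at least half of $(y-r,y+r)$ in measure, then $|P^{(k)}|\le C_m\delta r^{-k}$ on the disc $|z-y|\le r$.

**Proof of Theorem 3.1.** Fix $0<\beta'<\beta<a<a_0$. It suffices to prove the conclusion with $\beta'$ in place of $a_0$. The plan is to turn continuation in $s$ into smoothness in $x$ along $E$, and then to carry that smoothness into the upper half-plane.

*Step 1. Smoothness along $E$.* Choose an integer $m\ge3$ with $m(a+k)/(a+m+2)>\beta+k$ for $k=2,3$. Let $R$ be the rectangle $-m-2\le\sigma\le a$, $|\tau|\le T$, and let $\omega_k$ be the harmonic measure of its left side at the point $-k$. As $T\to\infty$, $\omega_k\to(a+k)/(a+m+2)$. Fix $T$ so that $m\omega_k>\beta+k$ for $k=2,3$. Then choose $-1<\sigma_1<\sigma_2<-\frac12$ so that $M$ has no zeros in $R\cap\{\sigma_1\le\sigma\le\sigma_2\}$.

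Let $E_j$ be the set of $x\in E$ with the following two properties. First, $|H_x|\le j$ on $R\cap\{\sigma\le\sigma_2\}$. Second, there is a monic polynomial $Q_x$ of degree at most $j$, with its zeros in $R\cap\{\sigma\ge-\frac12\}$, such that $Q_xMZ_x$ is holomorphic and bounded by $j$ on $R\cap\{\sigma\ge\sigma_1\}$. Then $E=\bigcup E_j$. Fix $j$. Constants below may depend on all the choices made so far.

Let $I$ be an open interval of radius $h\le1$. Take points $x_0,\dots,x_m\in E_j\cap I$ and weights $c_i$ as in (B), and put

$$\Phi(s)=\sum c_iH_{x_i}(s),\qquad\Psi(s)=\Big(\prod Q_{x_i}(s)\Big)\sum c_i(MZ_{x_i})(s).$$

These are holomorphic and bounded by a constant on $R\cap\{\sigma\le\sigma_2\}$ and on $R\cap\{\sigma\ge\sigma_1\}$ respectively. Taylor's formula gives $|\sum c_ig(x_i)|\le h^m\sup|g^{(m)}|$. Hence $|\Phi|\le h^m$ on the left side of $R$, and $|\sum c_iG_{x_i}(s)|\le h^m$ for $\sigma>-1$. Consider the subharmonic functions

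$$v_1=\log\max(|\Phi|,h^m),\qquad v_2=\log\max(|\Psi|,h^m).$$

On the overlap $\sigma_1\le\sigma\le\sigma_2$, the modulus of $M\kappa\prod Q_{x_i}$ lies between two positive constants. By (2.2), $|v_1-v_2|<C_0$ there, with $C_0$ independent of $I$, the $x_i$ and the $c_i$.

Let $l$ be the affine function of $\sigma$ with $l(\sigma_1)=-C_0$ and $l(\sigma_2)=C_0$. Define $v$ to be $v_1$ to the left of the overlap, $\max(v_1,v_2+l)$ on it, and $v_2+l$ to its right. Then $v$ is continuous on $R$ and subharmonic inside. It is at most $C$ on $R$, and at most $m\log h$ on the left side. By (A), $|\Phi(-k)|\le Ch^{m\omega_k}\le Ch^{\beta+k}$.

Let $F$ be the closure of $E_j$. The functions $y\mapsto H_y(-k)$ are real and continuous. By (B), for $k=2,3$ there is a polynomial $P$ of degree less than $m$, depending on $I$ and $k$, such that

$$|H_y(-k)-P(y)|\le Ch^{\beta+k},\qquad y\in F\cap I.\tag{3.2}$$

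Only (3.2) is used from now on, so $E$ need not be measurable.

*Step 2. Differentiation along $F$.* The argument here is the telescoping of polynomials familiar from Calderón and Zygmund (1961). Let $F_q$ be the closed set of $y\in F$ such that $F$ fills at least half of $(y-r,y+r)$ for all $r\le1/q$. Almost every point of $F$ is a point of density of some $F_q$. Fix such a point $x$ and such a $q$.

The function $g(y)=H_y(-3)$ is continuously differentiable. Let $P_{y,r}$ be the polynomial of (3.2) for $k=3$ and $I=(y-r,y+r)$. Let $2h\le1/q$ and $y\in F_q$. Apply (C) to $P_{y,r}-P_{y,r/2}$ for $r=h,h/2,h/4,\dots$, and sum. Along this sequence $P'_{y,r}(y)$ has a limit $p$, with $|P'_{y,h}(y)-p|\le Ch^{\beta+2}$, and $P''_{y,r}$ remains bounded on $(y-r,y+r)$. There are points $y_r\in F$ with $r/4<|y_r-y|<r$, and for them

$$\frac{g(y_r)-g(y)}{y_r-y}=P'_{y,r}(y)+O(r).$$

Thus $p=g'(y)$. If also $|y-x|<h$, then (C) applied to $P_{y,h}-P_{x,2h}$ gives $|g'(y)-P'_{x,2h}(y)|\le Ch^{\beta+2}$.

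Now put

$$W(z)=\frac1\pi\int_1^\infty t^{-2}\hat f(t)e^{itz}dt .$$

This function is bounded and continuous for $\operatorname{Im}z\ge0$ and holomorphic for $\operatorname{Im}z>0$. On the real line $W(y)=H_y(-2)-ig'(y)$. By the last estimate and (3.2) with $k=2$, there is a complex polynomial $P_h$ of degree less than $m$ with

$$|W-P_h|\le Ch^{\beta+2}\quad\text{on }F_q\cap(x-h,x+h).\tag{3.3}$$

*Step 3. Passage to the half-plane.* Since $x$ is a point of density of $F_q$, (C) and (3.3) show that $|W-P_h|\le C$ on the upper half-disc of radius $h$ about $x$, for small $h$. Choose $\eta>0$ with $(\beta+2)(1-4\eta)>\beta'+2$. Fix $0<\theta<\pi$, put $r=\eta h$, and let $\Delta$ be the disc of radius $\frac12r\sin\theta$ about $x+re^{i\theta}$.

At a point $z\in\Delta$, the curved side of the half-disc has harmonic measure at most $(4/\pi)\arctan2\eta<3\eta$. The set $(x-h,x+h)\setminus F_q$ has harmonic measure at most its length divided by $\pi\operatorname{Im}z$, and this tends to zero with $h$. By (A) and (3.3), $|W-P_h|\le Ch^{\beta'+2}$ on $\Delta$ for small $h$. Since $P_h^{(m)}=0$, Cauchy's inequality gives

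$$W^{(m)}(x+re^{i\theta})=O(r^{\beta'+2-m}),\qquad r\to0.\tag{3.4}$$

Let $H^+(s)=\pi^{-1}\int_1^\infty t^s\hat f(t)e^{itx}dt$. For $\sigma<-1$, Fubini's theorem gives

$$\int_0^\infty W^{(m)}(x+re^{i\theta})\,r^{m-3-s}dr=i^m\,\Gamma(m-2-s)\,e^{i(\pi/2-\theta)(m-2-s)}H^+(s).$$

The integrand decreases exponentially as $r\to\infty$. By (3.4), the left side is holomorphic in $\sigma<\beta'$ and bounded on closed vertical strips there. So $H^+$ is holomorphic in $\sigma<\beta'$, and by Stirling's formula

$$|H^+(s)|\le C(1+|\tau|)^C\exp\{\tfrac\pi2|\tau|-(\tfrac\pi2-\theta)\tau\}.$$

Take $\theta=\varepsilon/2$ for $\tau>0$ and $\theta=\pi-\varepsilon/2$ for $\tau<0$. Since $2H_x(s)=H^+(s)+\overline{H^+(\bar s)}$, the theorem is proved. ∎

For each rational $a_0>0$, Lemma 2.1 allows Theorem 3.1 to be applied with $M=M_K$ to the set of Lebesgue points where $\bar\alpha_K>a_0$. By (2.2), $\alpha\ge a_0$ almost everywhere on that set. When $M_K$ is itself meromorphic, it is enough to divide by it in Lemma 2.1. This proves:

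**Theorem 3.2.** *For every density $f$ and every kernel $K$,*

$$\alpha_K(x)\le\bar\alpha_K(x)\le\alpha(x)\quad\text{for almost every }x.$$

*If $M_K$ continues meromorphically to $\sigma>-1$, this holds at every Lebesgue point.*

The second statement covers every kernel with finite absolute moments of all orders, and every kernel in the table.

**4. The averaged Fourier integral estimate.** Let the cutoff of the Fourier integral kernel be $Y^{-1/2}$, where $Y$ is standard exponential, and average over $Y$. The result is

$$K^*(u)=E\,\frac{\sin(Y^{-1/2}u)}{\pi u}=\frac1\pi\int_0^\infty(1-e^{-1/t^2})\cos tu\,dt .$$

(Mixing over the scale in order to pass from one kernel to another is an old device; see Fefferman and Stein (1972).) The Fourier transform $1-e^{-1/t^2}$ is infinitely differentiable, it is integrable together with all its derivatives, and these derivatives vanish at $0$. So $K^*$ is a continuous kernel which decreases faster than every power, and all its moments of positive order vanish. Its Mellin transform is $S(s)\Gamma(1+s/2)$.

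Let $K$ be a kernel with $\int|u|^a|K|<\infty$ for some $a>0$. Its Mellin transform will be said to *decrease exponentially* if

$$M_K(i\tau)=O(e^{-c|\tau|})\quad\text{for some }c>0.\tag{4.1}$$

This holds for $K^*$ and for the normal kernel. The choice of the line $\sigma=0$ is immaterial. Indeed $M_K$ is bounded on closed substrips of $-1<\sigma<a$. Hence (A), applied in rectangles of unit height, shows that exponential decrease on one vertical line implies uniform exponential decrease on every closed substrip.

Call a Lebesgue point $x$ *regular* if $\alpha(x)=0$, or if the conclusion of Theorem 3.1 holds at $x$ for every $a_0<\alpha(x)$. By that theorem, with $M=1$ and rational $a_0$, almost every point is regular. The set of regular points depends only on $f$.

**Theorem 4.1.** *Let $K$ be a kernel with finite absolute moments of all orders which satisfies (4.1). Let $x$ be regular, and let $0<\beta<\alpha(x)$, where $\beta$ is not an even integer. Then*

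$$b_K(\lambda,x)=\sum_{0<2j<\beta}c_j(x)M_K(2j)\lambda^{-2j}+O(\lambda^{-\beta}),$$

*where the numbers $c_j(x)$ do not depend on $K$.*

**Proof.** By (2.2), (3.1) and (4.1), $M_KZ_x$ decreases exponentially in $|\tau|$, uniformly for $-\frac34\le\sigma\le\beta$. Its only possible poles there are simple ones at $0,2,4,\dots$. The function $(K_\lambda*f)(x)=\int K(u)f(x-u/\lambda)\,du$ is continuous in $\lambda$, so (2.1) may be inverted:

$$(K_\lambda*f)(x)=\frac1{2\pi i}\int_{\sigma=-3/4}M_K(s)Z_x(s)\lambda^{-s}ds .$$

Move the line to $\sigma=\beta$, and let $-c_j(x)$ be the residue of $Z_x$ at $2j$. This gives the stated terms together with a constant term $c_0(x)M_K(0)=c_0(x)/2$. The constant equals $f(x)$, because it does not depend on $K$ and $K^*_\lambda*f\to f$ at Lebesgue points. ∎

This is an almost everywhere form, with no differentiability assumed, of the saturation theorem of Shapiro used by Davis (1975, Theorem 3.3). For $K^*$ the sum vanishes. Combined with Theorem 3.2, this gives the main result.

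**Theorem 4.2.** *Let $f$ be any density. Then $\alpha_{K^*}(x)=\alpha(x)$ at every regular point. Consequently, for every kernel $K$,*

$$\alpha_{K^*}(x)\ge\alpha_K(x)\quad\text{for almost every }x.$$

*One null set, depending only on $f$, serves for all kernels whose Mellin transforms are meromorphic in $\sigma>-1$.*

Within the last class, then, the competing kernel may be chosen with knowledge of $f$, and differently at each point.

**5. Kernels which miss the best rate.** Call a kernel $K$ *universal* if $\alpha_K=\alpha$ almost everywhere for every density. The next theorem shows that without (4.1) the whole exponent can be lost.

**Theorem 5.1.** *Let $K$ be the Fourier integral kernel, or a kernel with $\int|u|^a|K|<\infty$ for some $a>0$ which does not satisfy (4.1). There is a positive, bounded, continuous density for which*

$$\alpha(x)=\infty\quad\text{and}\quad\bar\alpha_K(x)=0\qquad\text{for almost every }x.$$

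**Proof.** It may be assumed that $a\le1$; for the Fourier integral kernel put $a=1$. In either case $M_K$ is holomorphic in $-1<\sigma<a$ and decreases exponentially on no vertical line there. The density will be a normal density with sparse oscillating packets added.

For $j\ge2$ put $s_j=a/j+i\tau_j$, where $\tau_j$ is to be chosen, and

$$N_j=\lfloor\tau_j/(2j^3)\rfloor,\qquad\rho_j=e^{-N_j/j},\qquad w_j=\rho_j/j^2,\qquad\varepsilon_j=2^{-j-1}f_0(j+1),$$

where $f_0$ is the standard normal density. For fixed $j$, the quantity $\rho_j^{-a/j}$ grows exponentially with $\tau_j$. So $\tau_j$ can be chosen such that $\rho_j\le j^{-2}$ and

$$|M_K(s_j)|\,\varepsilon_j\,j^{-4}\tau_j^{-3/2}\rho_j^{-a/j}\ge j.\tag{5.1}$$

The subscript $j$ will be dropped from $N$, $\rho$ and $w$. A *packet of level $j$* is one of the functions

$$(1-u^2)_+^N\cos qu,\qquad(1-u^2)_+^N\sin qu,\qquad u=(y-y_0)/w,$$

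where $y_0\in\rho\mathbb Z\cap[-j,j]$ and $q$ is an integer with $2N\le q\le\tau_j$. Form $f$ by adding to $f_0$ every packet of every level $j$, with coefficient $\pm\varepsilon_j/\tau_j$. The signs are independent and symmetric. Level $j$ is at most $2^{-j}f_0$ in absolute value, so $f$ is continuous and $f_0/2\le f\le3f_0/2$. Normalizing $f$ changes none of the exponents, and is left to the end.

By the Borel–Cantelli lemma, almost every $x$ has distance at least $2w_j$ from $\rho_j\mathbb Z$ for all large $j$. Fix such an $x$ which is not an endpoint of the support of any packet.

*First, $\alpha(x)=\infty$.* The function $f_0$ and each single packet are infinitely differentiable near $x$. By Taylor's formula their potentials are meromorphic in $\sigma>-1$, with real poles only. A packet whose centre is at distance $d\ge2w$ from $x$ has a potential which is a combination of the two integrals

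$$w\int_{-1}^1(1-u^2)^Ne^{\pm iqu}(d+wu)^{-1-s}du.\tag{5.2}$$

Move the path to the upper or lower unit semicircle, according to the sign. With $v=|\operatorname{Im}u|$, the first two factors then have modulus $(2v)^Ne^{-qv}\le(2ve^{-2v})^N\le e^{-N}=\rho^j$. Hence (5.2) is at most $\pi e^{|\tau|}w^{-\sigma}\rho^j$ in modulus for $\sigma>-1$. There are at most $3j/\rho$ centres, each with at most $2\tau_j$ packets, and $\rho^2\le w\le1$. So level $j$ contributes at most $Ce^{|\tau|}j\rho^{\,j-1-2|\sigma|}$. The series over the high levels converges locally uniformly in $\sigma>-1$, and $\alpha(x)=\infty$ for every choice of signs.

*Next, $\bar\alpha_K(x)=0$ with probability one.* For large $j$ there are at least $j-1$ centres $y_0=x+d$ with $\rho\le d\le j\rho$. For each of them take $q=\lceil\tau_jw/d\rceil$, which lies between $2N$ and $\tau_j$. On $[-1,1]$ the function $e^{iqu}(1+wu/d)^{-1-s_j}$ has modulus $1+O(j^{-2})$, and its argument is at most $|u|+\tau_jj^{-4}u^2$ in absolute value. Under the probability density proportional to $(1-u^2)^N$, the mean of $u^2$ is $1/(2N+3)$. This is at most $j^3/\tau_j$, and it tends to zero. The mean of the function therefore tends to $1$ as $j\to\infty$, uniformly in $d$.

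It follows that (5.2), with the upper sign and $s=s_j$, has modulus at least

$$c\,w\,d^{-1-a/j}N^{-1/2}\ge c\,j^{-4}\tau_j^{-1/2}\rho^{-a/j}.$$

The potential of the cosine packet or of the sine packet is at least half as large. By (5.1), the series for $M_K(s_j)Z_x(s_j)$ thus contains $j-1$ terms of modulus at least $c'j$, with independent signs.

The Littlewood–Offord inequality (Erdős (1945)) states that a sum of $J$ complex numbers of modulus at least $A$, with independent symmetric signs, lies in a given disc of radius $A$ with probability at most $CJ^{-1/2}$. Condition on all the other signs. For every $B$ it follows that $P\{|M_K(s_j)Z_x(s_j)|\le B\}\to0$. So the sequence $M_K(s_j)Z_x(s_j)$ is unbounded with probability one. Since $\operatorname{Re}s_j\downarrow0$, Lemma 2.1 gives $\bar\alpha_K(x)=0$.

By Fubini's theorem, some choice of signs gives $\bar\alpha_K(x)=0$ for almost every $x$. Normalizing $f$ completes the proof. ∎

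Suppose now that $K$ has finite absolute moments of all orders, and that its first nonzero moment of positive order has order $m$. For the normal density, $\alpha=\infty$, while Taylor's formula gives $\alpha_K=m$ except at finitely many points. Together with Theorems 3.2, 4.1 and 5.1, this gives:

**Theorem 5.2.** *A kernel with finite absolute moments of all orders is universal if and only if all its moments of positive order vanish and its Mellin transform decreases exponentially.*

Condition (4.1) excludes many familiar kernels. On the line $\sigma=-\frac12$, $M_K$ is the Fourier transform of $v\mapsto e^{v/2}K(e^v)$. So (4.1) forces $K$ to agree almost everywhere on $(0,\infty)$ with a real analytic function. The cosine transform preserves the modulus of the Mellin transform on this line, up to a constant (Titchmarsh (1948)), so the Fourier transform of $K$ must also be real analytic on $(0,\infty)$. Theorem 5.1 therefore applies to every compactly supported kernel. It also applies to every band-limited or flat-top kernel with a finite absolute moment of some positive order.

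**6. Comparison of mean square errors.** Put

$$\gamma(x)=\frac{2\alpha(x)}{2\alpha(x)+1},$$

with $\gamma(x)=1$ when $\alpha(x)=\infty$. Some restriction on the scales is needed in a pointwise comparison, since a sequence $\lambda(n)$ chosen with knowledge of $f$ can jump from one zero of the bias to another (compare Sain and Scott (2002)). Call $\lambda(n)$ *steady* if it is nondecreasing, tends to infinity, and satisfies $\lambda(n+1)/\lambda(n)=1+O(1/n)$. The powers of $n$ and of $\log n$ used by Davis (1975) are steady.

**Theorem 6.1.** *Let $f$ be any density. Let $K$ be a kernel whose total variation on $[u,2u]$ is bounded uniformly in $u>0$; for instance, a kernel of bounded variation or the Fourier integral kernel. Let $x$ be a Lebesgue point with $f(x)>0$. If*

$$E\{f_n(x;K,\lambda(n))-f(x)\}^2=O(n^{-\gamma})$$

*for some $0<\gamma<1$ and some steady sequence, then $\bar\alpha_K(x)\ge\gamma/(2-2\gamma)$. In particular, $\gamma\le\gamma(x)$ unless $x$ lies in the null set of Theorem 3.2.*

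**Proof.** Put $\beta=\gamma/(2-2\gamma)$. At a Lebesgue point with $f(x)>0$, one has $\int K_\lambda^2(x-y)f(y)\,dy\ge c\lambda$ for large $\lambda$. The mean of the estimate is bounded, so its variance is at least $c\lambda(n)/(2n)$ for large $n$. Hence $\lambda(n)=O(n^{1-\gamma})$, and $n^{-\gamma/2}=O(\lambda(n)^{-\beta})$. It follows that

$$b_K(\lambda(n),x)=O(\lambda(n)^{-\beta}),\qquad\lambda(n+1)-\lambda(n)=O(\lambda(n)/n)=O(\lambda(n)^{-2\beta}).$$

The variation of $\lambda\mapsto K_\lambda(y)$ on $[\Lambda/2,4\Lambda]$ is at most $C\Lambda$, uniformly in $y$, so the same is true of $b_K(\lambda,x)$. Comparing the bias on each interval $[\lambda(n),\lambda(n+1)]$ with its value at the left end,

$$\int_\Lambda^{2\Lambda}|b_K(\lambda,x)|\,d\lambda\le C\Lambda^{1-\beta}+C\Lambda^{1-2\beta}.$$

Thus $\bar\alpha_K(x)\ge\beta$. ∎

The exponent $\gamma(x)$ can be reached without knowledge of $f$, by applying the method of Lepski (1990) to $K^*$. Let $\mathcal L_n$ be the set of powers of $2$ in $[1,n]$. Write $f_n(\lambda)=f_n(x;K^*,\lambda)$ and $\delta(\lambda)=(\lambda/n)^{1/2}\log^2n$. Let $\hat\lambda$ be the smallest $\lambda\in\mathcal L_n$ such that

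$$|f_n(\lambda)-f_n(\mu)|\le4\delta(\mu)\quad\text{for all }\mu\in\mathcal L_n\text{ with }\mu\ge\lambda,$$

and put $f_n^*(x)=f_n(\hat\lambda)$.

**Theorem 6.2.** *Let $f$ be any density. At every regular point, and hence almost everywhere, $E\{f_n^*(x)-f(x)\}^2$ tends to zero and is $O(n^{-\gamma})$ for every $\gamma<\gamma(x)$.*

**Proof.** At a Lebesgue point, $K^*_\mu(x-X_1)$ is bounded by $C\mu$ and has variance at most $C_x\mu$. By Bernstein's inequality, outside an event of probability $O(e^{-c\log^2n})$,

$$|f_n(\mu)-Ef_n(\mu)|\le\delta(\mu)\quad\text{for all }\mu\in\mathcal L_n.$$

Since $|f_n^*|\le Cn$, the exceptional event contributes $o(1/n)$ to the mean square error.

Let $\lambda_0\in\mathcal L_n$ satisfy $\sup_{\mu\ge\lambda_0}|b_{K^*}(\mu,x)|\le\delta(\lambda_0)$. Outside the exceptional event, $|f_n(\mu)-f(x)|\le2\delta(\mu)$ for all $\mu\ge\lambda_0$ in $\mathcal L_n$. Hence $\hat\lambda\le\lambda_0$ and $|f_n^*(x)-f(x)|\le6\delta(\lambda_0)$.

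If $0<\beta<\alpha(x)$, Theorem 4.2 allows $\lambda_0$ to be taken of order $n^{1/(2\beta+1)}$. The mean square error is then $O(n^{-2\beta/(2\beta+1)}\log^4n)$. In every case the bias tends to zero, so for each $\varepsilon>0$ and large $n$ one may take $\lambda_0$ with $\varepsilon/2\le\delta(\lambda_0)\le\varepsilon$. This proves consistency. ∎

**Examples.**

(i) Let $f$ be the standard exponential density and let $x>0$. Integration by parts shows that the Fourier integral estimate has bias $-(\pi x\lambda)^{-1}\cos\lambda x+O(\lambda^{-2})$. By Theorem 6.1, no steady sequence gives it an exponent above $\frac23$. Here $\alpha(x)=\infty$, and $f_n^*$ has mean square error $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

(ii) Suppose $|\hat f(t)|\le Ae^{-\rho|t|^r}$, as for the normal and Cauchy densities. The bias of $K^*$ is at most

$$\frac A\pi\int_0^\infty\exp(-\lambda^2/t^2-\rho t^r)\,dt\le C\exp(-c\lambda^{2r/(r+2)}).$$

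A suitable scale then gives mean square error $O(n^{-1}(\log n)^{1/r+1/2})$, against $O(n^{-1}(\log n)^{1/r})$ for the Fourier integral estimate. Differences of this size are not detected by the exponents.

(iii) Let $f$ be the density of Theorem 5.1 for the Epanechnikov kernel. At almost every point, that kernel has no polynomial rate of mean square error with any steady sequence. At almost every point, by Theorems 4.1 and 6.2, the normal kernel with $\lambda=n^{1/5}$ has mean square error $O(n^{-4/5})$, and $f_n^*$ has mean square error $O(n^{-1+\varepsilon})$.

(iv) The null set in Theorem 4.2 cannot be removed. Let $s_0$ be a zero of $\zeta$ with real part $\frac12$, and let $f$ be a bounded density equal to $c+\operatorname{Re}|y|^{s_0}$ near $0$. The logistic kernel annihilates $|y|^{s_0}$, so its bias at $0$ decreases exponentially. The Mellin transform of $K^*$ does not vanish at $s_0$, and $\alpha_{K^*}(0)=\frac12$.
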